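# Load Balancing by Concave Local Voting: Resource Pooling with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close decentralized load balancing can come to a central broker when work keeps arriving and the spare capacity $\varepsilon$ is small. The $n$ agents form a directed ring, which can be laid over any connected undirected network using routes of at most three edges. At each step every agent forwards to its successor a fixed concave function of its own load, for example of square-root or logarithmic growth. The rule has no memory and does not depend on $n$ or $\varepsilon$.

Work is divisible, and arrivals are independent, with exponential tails and rates proportional to the productivities. Measurements are noisy, deliveries have bounded random delays, and links switch independently in time with equal mean weights. For every $\delta>0$ we prove that the long-run mean load is at most $(1+\delta)X^*+C\ln^a(2/\varepsilon)$. Here $X^*$ is the mean load under an ideal broker, and $C$ and $a$ do not depend on $n$ or $\varepsilon$.

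Three further results concern a ring with two-point arrivals and small $\varepsilon$. The optimum over all decentralized protocols, with unlimited memory, has order $1/(n\varepsilon)+\ln(1/\varepsilon)$. Linear local voting with the same constant weights at all agents needs order at least $\varepsilon^{-1/3}$. For $n\ge1/\varepsilon$ and step size at most $1/2$, the voting function with slope $(1+y)^{-\gamma}$, $\gamma\ge0$, gives a polylogarithmic load exactly when $0<\gamma<2$.

## I. Introduction

Processors, production lines and other networked servers lose capacity whenever one of them is idle while work waits at another. A central broker removes this loss by pooling the servers. If each server uses a fraction $1-\varepsilon$ of its capacity, an isolated server has a backlog of order $1/\varepsilon$, while $n$ pooled servers have a backlog of order $1/(n\varepsilon)$ each. Large networks usually have no broker, and their agents can only pass work to neighbors.

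Amelina, Fradkov, Jiang and Vergados [1] treated this situation as an approximate consensus problem. They proposed the local voting protocol with a nonvanishing step size and analyzed it under noise, delays and switching topology by the method of averaged models. Their estimates hold on a finite time interval, with constants that grow with $n$ and grow exponentially with the length of the interval. Idle servers are not modeled. This leaves open how much backlog the absence of a broker costs in a large network that runs forever.

*In this paper we determine the order of this cost on the ring, and we show that a memoryless form of local voting comes within a power of a logarithm of the broker.* The change to the protocol is small: the agents vote with a **concave function of the load** along a directed ring.

In the literature, balancing by diffusion goes back to [2]. Stability under persistent arrivals was proved in [3], [4], with bounds polynomial in the size of the network. The ring is the standard hard case. There, linear local feedback leaves a disagreement of order $\sqrt n$ [5], and so does pairwise averaging [6], [7], [8]. In two-choice allocation on the ring, every rule that is monotone in the difference of two adjacent loads leaves a gap of order at least $\sqrt n$ [9]. Polylogarithmic gaps were obtained in [10], [11] by strategies that use global information. The models in [5]–[11] have no service and hence no idleness. For queueing networks, asymptotic optimality is known on sufficiently well connected graphs of growing degree [12]. To the best of our knowledge, no local protocol was known to give a backlog polylogarithmic in $1/\varepsilon$ on arbitrarily large rings.

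Several earlier ideas are used or echoed below.

- A local rule that depends on the level of a buffer gives logarithmic buffers in a different problem, adversarial routing along a path to a single sink [13], [14].
- Hwa and Kardar [15] predicted that a nonlinear flux suppresses the roughness of a randomly driven conservation law.
- Khanin, Khmelev and Sobolevskii [16] proved that the velocities of minimizers in a bounded time-dependent potential grow at most like a power of the logarithm of time. Proposition 2 is a discrete counterpart of their estimate. Like their proof, it trades arithmetic steps in velocity for geometric steps in scale.
- Proposition 1 is in the spirit of the multiscale transport constructions for random matchings [17].

The contributions are the following. First, we show that the network stays close to a scalar averaged model for a time that is exponential in a power of the load level, uniformly in $n$ (Theorem 1). Second, we bound the mean load and the implementation time on the infinite horizon, with the broker's leading constant (Theorem 2). Both results allow noise, delays, switching links and unequal productivities, under Assumptions A1–A3 below. Third, on a reference ring we find the order of the optimum over all decentralized protocols (Theorem 3). Fourth, on the same ring we show that linear voting and rapidly saturating voting both lose a power of $1/\varepsilon$ (Theorem 4).

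Section II describes the model and the protocol. Section III states the assumptions and the result on the averaged model. Section IV treats the load balancing problem, and Section V concludes.

## II. Preliminaries

### A. Concepts of Graph Theory

Superscripts $i,j,k$ are agent indices and are taken modulo $n\ge3$. In the *directed ring*, link $i$ leads from agent $i$ to agent $i+1$. An *arc* is a set of consecutive agents. We write $[v]^+=\max\{v,0\}$, componentwise for vectors, and $\|\cdot\|$ for the $\ell_1$-norm.

**Lemma 1** [18]. *The nodes of a connected undirected graph with at least three nodes can be ordered cyclically so that consecutive nodes are at distance at most three.*

Every connected undirected network therefore carries a directed ring whose links are routes of at most three edges. We work on such a ring, and all assumptions on failures and delays refer to its links.

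The main notation is collected here.

| Symbol | Meaning |
|---|---|
| $p^i$, $P$ | productivity of agent $i$, and $\sum_i p^i$ |
| $q^i_t$, $x^i_t=q^i_t/p^i$ | queue length and load |
| $z^i_t$ | newly arrived work |
| $w^i_t$, $b^i_t$, $d^i_t$ | measurement noise, link weight, delivery delay |
| $J^i_t$, $H^i_t$ | work sent over link $i$, and work in transit on it |
| $\alpha$, $g$ | step size and voting function |
| $S_t$, $F(M)$ | state of the network, and flat state of level $M$ |
| $\xi_t$ | net input $P^{-1}\sum_i(z^i_t-p^i)$ |

### B. Problem Statement

*1) The network model.* Work is divisible, and units are chosen so that $p^i\ge1$. The queues evolve by

$$q^i_{t+1}=[\,q^i_t+u^i_t+z^i_t-p^i\,]^+,\qquad t=0,1,\dots \tag{1}$$

This is the queue model of [1] with the positive part added. The amount added by the positive part is the *idleness* $\iota^i_t$. Work sent at step $s$ is delivered at step $s+d^i_s$, where $d^i_s\in\{0,\dots,\bar d\}$. Thus

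$$u^i_t=\sum_{s:\ s+d^{i-1}_s=t}J^{i-1}_s-J^i_t. \tag{2}$$

Redistribution neither creates nor destroys work.

*2) The local voting protocol.* Agent $i$ measures its own load with noise and sends

$$J^i_t=\min\big\{q^i_t,\ \alpha\,b^i_t\,g([x^i_t+w^i_t]^+)\big\}. \tag{3}$$

A link that is down has $b^i_t=0$. Without noise, delays and failures, the control is

$$u^i_t=\alpha\big(g(x^{i-1}_t)-g(x^i_t)\big).$$

For $g(y)=y$ this is the protocol of [1] on the directed ring. Our main examples are

$$g_\gamma(y)=\int_0^y(1+v)^{-\gamma}\,dv,\qquad\gamma\ge0.$$

In particular, $g_0(y)=y$, $g_{1/2}(y)=2(\sqrt{1+y}-1)$ and $g_1(y)=\ln(1+y)$.

*3) The state.* For $0\le r<\bar d$, let $h^{i,r}_t$ be the work on link $i$ that was sent before step $t$ and is due at step $t+r$. With $h^{i,\bar d}_t=0$,

$$h^{i,r}_{t+1}=h^{i,r+1}_t+J^i_t\,\mathbf 1\{d^i_t=r+1\},\qquad H^i_t=\sum_rh^{i,r}_t. \tag{4}$$

The state $S_t$ is the vector of all $q^i_t$ and $h^{i,r}_t$, so $\|S_t\|$ is the total work in the network. The *flat state* $F(M)$ has $q^i=p^iM$ and $h^{i,r}=(\bar d-r)\,g(4M)$.

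### C. Preliminary Results

The next lemma is an instance of the Crandall–Tartar argument [19].

**Lemma 2.** *Let $g(0)=0$, $0\le g'\le1$ and $0\le\alpha b^i_t\le1$. For fixed inputs $(z_t,w_t,b_t,d_t)$, the map $\Psi:S_t\mapsto S_{t+1}$ preserves the componentwise order, and*

$$\|[\Psi S-\Psi S']^+\|\le\|[S-S']^+\|.$$

*Proof.* Both $J^i_t$ and $q^i_t-J^i_t$ are nondecreasing in $q^i_t$. Hence redistribution preserves the order, and it also preserves the total work. The map $q\mapsto[q+z-p]^+$ is nondecreasing and 1-Lipschitz. Let $S''$ be the componentwise maximum of $S$ and $S'$. Then $[\Psi S-\Psi S']^+\le\Psi S''-\Psi S'$, and the norm of the last vector is at most $\|S''-S'\|=\|[S-S']^+\|$. ∎

## III. Main Results

The proofs of the theorems are given in the Appendices.

### A. Main Assumptions

**A1.** The productivities lie in $[1,\bar p]$. The arrivals $z^i_t\ge0$ are independent, and their laws do not depend on $t$. They satisfy $\mathrm Ee^{z^i_t/\sigma}\le2$ and $\mathrm Ez^i_t=(1-\varepsilon)p^i$, where $0<\varepsilon<1$.

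**A2.** The vectors $(w_t,b_t,d_t)$ are independent and identically distributed in $t$, and independent of the arrivals. Their components satisfy

$$\mathrm Ee^{|w^i_t|/\sigma}\le2,\qquad 0\le b^i_t\le\bar b,\qquad \mathrm Eb^i_t=1,\qquad d^i_t\le\bar d.$$

**A3.** The step size satisfies $0<\alpha\le1/\bar b$. The function $g$ is twice continuously differentiable, with $g(0)=0$ and $0\le g'\le1$. For some $\gamma\in(0,2)$ and $c_g\ge1$,

$$g'(y)\le c_g\,y^{-\gamma},\qquad g''(y)\le-c_g^{-1}y^{-1-\gamma}\qquad(y\ge1).$$

In A2 the noise need not be centered, and the components at one time step may depend on each other. The condition $\mathrm Eb^i_t=1$ says that the mean graph is balanced. It holds if a link that is up with probability $\pi_i\ge1/\bar b$ receives the weight $1/\pi_i$ when it is up. The functions $g_\gamma$ with $0<\gamma<2$ satisfy A3.

Define the exponent

$$a=\begin{cases}\max\{6/(2-\gamma),\ 2/\gamma\}&\text{if } b^i_t\equiv1,\\[2pt] \max\{7/(2-\gamma),\ 5/\gamma\}&\text{otherwise.}\end{cases} \tag{5}$$

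For example, $a=4$ for $g_{1/2}$ with reliable links, and $a=7$ for $g_1$ with switching links.

The letters $c,C,C_0$ denote positive constants that depend only on $\bar p,\sigma,\bar b,\bar d,\alpha,\gamma,c_g$ and on an accuracy parameter $\delta$. **They never depend on $n$, $\varepsilon$ or $t$.**

### B. Closeness to the Averaged Model

We average over the agents, while [1] averages over the noise. The averaged model started at level $M$ is the scalar random walk

$$m_0=M,\qquad m_{t+1}=m_t+\xi_t. \tag{6}$$

**Theorem 1.** *Let A1–A3 hold and let $0<\delta\le1/100$. There is a constant $C_0$ with the following property. Suppose that $K\ge1$, $M\ge C_0K^a$ and $S_0=F(M)$. Let $\tau$ be the smaller of $\lfloor e^K\rfloor$ and the first time at which $|m_t-M|>M/4$. **Then** for every agent $i$,*

$$\Pr\Big\{\max_{t\le\tau}|x^i_t-m_t|>\delta M\Big\}\le e^{-K}, \tag{7}$$

*and*

$$\mathrm E\max_{t\le\tau}\big\|[S_t-F(m_t+\delta M)]^+\big\|\le ne^{-K}. \tag{8}$$

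The mechanism is as follows. A small disturbance at load level $y$ travels along the ring at a speed proportional to $g'(y)$. For linear $g$ all disturbances travel at the same speed, and only diffusion brings a surplus and a deficit together. For concave $g$ deficits travel faster than surpluses, so they run into them and cancel.

## IV. The Load Balancing Problem

### A. Problem Statement

The network starts with arbitrary deterministic queues and empty links. Its *mean load* and its *implementation time* are

$$X_t=\frac{\|S_t\|}{P},\qquad T_t=\max_i\frac{q^i_t+H^{i-1}_t}{p^i}.$$

The second quantity is the objective of [1], with work in transit included. Put

$$\bar X=\limsup_{\Theta\to\infty}\frac1\Theta\sum_{t<\Theta}\mathrm EX_t,$$

and define $\bar T$ in the same way.

The *ideal broker* serves all work from a single queue:

$$X^*_0=0,\qquad X^*_{t+1}=[X^*_t+\xi_t]^+,\qquad X^*=\lim_{t\to\infty}\mathrm EX^*_t.$$

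Let $\nu=\mathrm E\xi_t^2=\varepsilon^2+P^{-2}\sum_i\operatorname{Var}z^i_t$.

**Lemma 3.** *Under A1, every redistribution protocol satisfies $T_t\ge X_t\ge X^*_t$. Moreover,*

$$\frac{\nu}{2\varepsilon}-\frac12\le X^*\le\frac{\nu}{2\varepsilon}.$$

*Proof.* The mean load is a weighted average of the quantities whose maximum is $T_t$. By (1), $X_{t+1}\ge[X_t+\xi_t]^+$. This gives the first claim.

The second is Kingman's computation [20]. In the stationary regime write $X'=X+\xi+\iota$, where $X'\iota=0$, $0\le\iota\le1$ and $\mathrm E\iota=\varepsilon$. Squaring $X'-\iota=X+\xi$ gives $2\varepsilon X^*=\nu-\mathrm E\iota^2$, and $0\le\mathrm E\iota^2\le\varepsilon$. ∎

### B. Control and Analysis

**Theorem 2.** *If A1–A3 hold, **then** for every $\delta>0$ there is a constant $C$ such that protocol (3) satisfies*

$$X^*\le\bar X\le(1+\delta)X^*+C\ln^a(2/\varepsilon), \tag{9}$$

$$X^*\le\bar T\le(1+\delta)X^*+C\ln^a(n/\varepsilon) \tag{10}$$

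*for all $n\ge3$ and $0<\varepsilon<1$. If the network starts empty, the upper bounds hold for $\mathrm EX_t$ and $\mathrm ET_t$ at every time $t$.*

**Corollary 1.** *Let A1–A3 hold with fixed constants, and let the variances of the arrivals be bounded away from zero. If $n\varepsilon\ln^a(2/\varepsilon)\to0$, then $\bar X/X^*\to1$ and $\bar T/X^*\to1$.*

In this range the protocol is asymptotically optimal among all protocols, centralized ones included. For $n\ge1/\varepsilon$, the broker's load is bounded and (9) gives $\bar X\le C\ln^a(2/\varepsilon)$.

For $1<\gamma<2$ the function $g_\gamma$ is bounded, and $J^i_t\le\alpha\bar b/(\gamma-1)$. Since $\alpha$ may be any small constant, links of any fixed positive capacity are enough for Theorem 2.

The arrival rates need not be proportional to the productivities if $\gamma<1$.

**Corollary 2.** *Let $\gamma<1$. In A1, replace the condition on $\mathrm Ez^i_t$ by*

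$$\sum_i\mathrm Ez^i_t=(1-\varepsilon)P,\qquad \Big|\sum_{i\in I}\big(\mathrm Ez^i_t-(1-\varepsilon)p^i\big)\Big|\le\bar\psi\ \text{ for every arc } I.$$

*Then Theorems 1 and 2 hold with the exponent $\max\{a,2/(1-\gamma)\}$ and with constants that also depend on $\bar\psi$. In particular, $\bar X<\infty$ whenever the total arrival rate is below the total productivity.*

### C. Limits of Decentralized Protocols

The *reference ring* has $p^i=1$, starts empty, and has no noise, delays or failures. Its arrivals are independent and equal $0$ or $2(1-\varepsilon)$ with probability $1/2$ each. We now allow work to move in both directions. Thus $J^i_t$ is a signed transfer from $i$ to $i+1$, and $u^i_t=J^{i-1}_t-J^i_t$.

**Definition 1.** A protocol on the reference ring is *decentralized* if no agent sends more in total than it holds, and each $J^i_t$ is a function of

- a common random seed that is independent of the arrivals, and
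- the arrivals $z^j_s$ with $\operatorname{dist}(j,\{i,i+1\})\le t-s$.

Information travels one link per step, while memory, message size and computation are unrestricted. Protocol (3) is decentralized. In the next two theorems, $c$, $C$ and $\varepsilon_0\in(0,1/2)$ are absolute constants.

**Theorem 3.** *On the reference ring, for $n\ge3$ and $\varepsilon\le\varepsilon_0$,*

$$c\Big(\frac1{n\varepsilon}+\ln\frac1\varepsilon\Big)\le\inf\bar X\le C\Big(\frac1{n\varepsilon}+\ln\frac1\varepsilon\Big),$$

*where the infimum is over all decentralized protocols.*

The logarithmic term in (9) therefore cannot be removed. The range in Corollary 1 is also best possible up to the power of the logarithm. Indeed, if $\varepsilon\to0$ and $n\varepsilon\ln(1/\varepsilon)\to\infty$, then $\bar X/X^*\to\infty$ for every decentralized protocol on the reference ring.

The protocol that attains the upper bound in Theorem 3 is tuned to $\varepsilon$ and circulates whole histories of arrivals. Protocol (3) needs neither.

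**Theorem 4.** *On the reference ring, for $n\ge3$ and $\varepsilon\le\varepsilon_0$, the following hold.*

*a) If every agent sends the same fixed fractions $\alpha_+,\alpha_-\ge0$ of its queue to its two neighbors, with $\alpha_++\alpha_-\le1$, then $\bar X\ge c\,\varepsilon^{-1/3}$.*

*b) Protocol (3) with $g=g_\gamma$, $\gamma\ge2$ and $\alpha\le1/2$ has $\bar X\ge(4\varepsilon)^{-1/6}-2$.*

Theorems 2 and 4 together classify the family $g_\gamma$.

**Corollary 3.** *Fix $\gamma\ge0$ and $0<\alpha\le1/2$. On reference rings with $n\ge1/\varepsilon$, the load $\bar X$ under protocol (3) with $g=g_\gamma$ is bounded by a power of $\ln(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $0<\gamma<2$.*

## V. Conclusion

We analyzed local voting with a constant step size on an infinite horizon, with persistent arrivals and idle servers. Under A1–A3, concave voting along a directed ring matches the broker up to a factor $1+\delta$ and a polylogarithmic term. For the mean load, this term does not depend on the size of the network. On the reference ring one logarithm is necessary and sufficient for general decentralized protocols, while linear voting with common constant weights loses a power of $1/\varepsilon$.

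We do not claim that the exponent (5) is optimal, and the constants have not been optimized. The comparison with linear voting is therefore asymptotic. The exact power of the logarithm for protocol (3) remains open.

## Appendix A. Proof of Theorem 1

Put $\zeta^i_t=z^i_t-\mathrm Ez^i_t$. We use Bernstein's inequality [21, Section 2.8] in the following form. For real coefficients $\theta_{j,s}$ and $v\ge0$, with probability at least $1-2e^{-v}$,

$$\Big|\sum\theta_{j,s}\zeta^j_s\Big|\le C\Big(\sqrt{v\textstyle\sum\theta_{j,s}^2}+v\max|\theta_{j,s}|\Big).$$

The first proposition writes the arrival noise as an average, a small change of stock and a small flow.

Fix integers $L\ge1$ and $1\le\bar\ell\le n$. Let $\mu^j_\ell$ be the probability vector that is proportional to $p$ on the arc of $\min\{\ell,\bar\ell\}$ agents starting at $j$, and is zero elsewhere.

**Proposition 1.** *There are random variables $\chi^i_t$ and $\phi^i_t$, with $\chi^i_0=0$, such that*

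$$\chi^i_{t+1}-\chi^i_t=\zeta^i_t-\sum_j\mu^j_{\bar\ell}(i)\,\zeta^j_t+\phi^{i-1}_t-\phi^i_t. \tag{11}$$

*If $K\ge\ln(2+\min\{t,\bar\ell\})$ and $v\ge0$, then*

$$\Pr\big\{|\chi^i_t|/\sqrt L+|\phi^i_t|\sqrt L>C(K+v)\big\}\le4e^{-v}. \tag{12}$$

*The variable $\phi^i_t$ depends only on the arrivals $z^{i-l}_s$ with $0\le l<t-s$.*

*Proof.* We spread each disturbance over an arc that grows by one agent every $L$ steps. For an age $r=(\ell-1)L+r'$, where $\ell\ge1$ and $0\le r'<L$, put

$$\rho^j_r=(1-r'/L)\,\mu^j_\ell+(r'/L)\,\mu^j_{\ell+1},$$

$$f^j_r(i)=\sum_{l=j}^{i}(\rho^j_r-\rho^j_{r+1})(l)\qquad(j\le i<j+n).$$

Then $\rho^j_0$ is the unit mass at $j$, and $(\rho^j_{r+1}-\rho^j_r)(i)=f^j_r(i-1)-f^j_r(i)$. Hence (11) holds for

$$\chi^i_t=\sum_{r<t}\sum_j(\rho^j_r-\mu^j_{\bar\ell})(i)\,\zeta^j_{t-1-r},\qquad \phi^i_t=\sum_{r<t}\sum_jf^j_r(i)\,\zeta^j_{t-1-r}.$$

Ages with $\ell\ge\bar\ell$ contribute nothing. For $\ell<\bar\ell$ we have $\rho^j_r-\rho^j_{r+1}=(\mu^j_\ell-\mu^j_{\ell+1})/L$. It follows that $0\le f^j_r(i)\le\bar p/(\ell L)$, and that $f^j_r(i)=0$ unless $j\le i<j+\ell$. Since $\ell\le r+1$, this proves the last claim.

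For each such age,

$$\sum_jf^j_r(i)^2\le\frac{C}{\ell L^2},\qquad\sum_j(\rho^j_r-\mu^j_{\bar\ell})(i)^2\le\frac C\ell.$$

Each $\ell$ corresponds to $L$ ages. So the squared coefficients sum to at most $CLK$ for $\chi^i_t$ and to at most $CK/L$ for $\phi^i_t$. The largest coefficients are at most $1$ and $\bar p/L$, respectively. Bernstein's inequality gives (12). ∎

The second proposition is deterministic and is the only place where concavity is used. In it, $U_t(k)$ plays the role of the cumulative flow over link $k$.

Fix integers $t_0\ge1$, $N\ge1$ and $k_0$, numbers $\eta,\kappa,B>0$, and a strictly increasing function $\pi$ on the integers. Put

$$\mathcal D=\{(t,k):\ 0\le t\le t_0,\ \ k_0-1-(t_0-t)\le k\le k_0\},$$

$$\Delta=2\sqrt{\eta/\kappa},\qquad A=2N\Delta.$$

**Proposition 2.** *Let $U_t(k)$ be defined on $\mathcal D$, with $U_0=0$. Let the functions $G_t$ satisfy $G_t''\le-\kappa$ on $[-A,A]$, and set*

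$$W^\lambda_t(k)=U_t(k)+\lambda\pi(k)-\sum_{s<t}G_s(\lambda).$$

*Assume the following.*

*(i) For each $|\lambda|\le A$ there is a function $\hat W^\lambda$ with $|\hat W^\lambda-W^\lambda|\le B$ on $\mathcal D$. Whenever $t\ge0$ and $(t+1,k)\in\mathcal D$, the value $\hat W^\lambda_{t+1}(k)$ is within $\eta$ of a convex combination of $\hat W^\lambda_t(k-1)$ and $\hat W^\lambda_t(k)$.*

*(ii) $|U_t(j)-U_t(k)|<12B(4/3)^N$ for all $(t,j),(t,k)\in\mathcal D$ with $t<t_0$.*

*Then*

$$|U_{t_0}(k_0-1)-U_{t_0}(k_0)|<A\big(\pi(k_0)-\pi(k_0-1)\big)+12B. \tag{13}$$

*Proof.* A *backward path* from $(t,k)\in\mathcal D$ is a sequence $k_t=k,k_{t-1},\dots,k_0$ with $k_{s}\in\{k_{s+1}-1,k_{s+1}\}$. Such a path stays in $\mathcal D$. (In this paragraph and the next, subscripts on $j$ and $k$ denote time.) Always choosing the smaller value of $\hat W^\lambda$ in (i) gives a *lower $\lambda$-path*, along which

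$$W^\lambda_s(k_s)\le W^\lambda_t(k)+\eta(t-s)+2B. \tag{14}$$

Always choosing the larger value gives an *upper $\lambda$-path*, along which

$$W^\lambda_s(k_s)\ge W^\lambda_t(k)-\eta(t-s)-2B. \tag{15}$$

*One stage.* Let $|\lambda|\le A-\Delta$ and write $W^\pm=W^{\lambda\pm\Delta}$. Suppose that for both signs

$$W^\pm_t(j)-W^\pm_t(k)\ge D\ge12B.$$

Take a lower $\lambda$-path $k_s$ from $(t,k)$ and upper $(\lambda\pm\Delta)$-paths $j^\pm_s$ from $(t,j)$. Define

$$Z^\pm_s=W^\pm_t(k)-W^\pm_s(k_s)-\eta(t-s).$$

By (15),

$$W^\pm_s(j^\pm_s)-W^\pm_s(k_s)\ge D+Z^\pm_s-2B. \tag{16}$$

Concavity gives $2G_r(\lambda)-G_r(\lambda+\Delta)-G_r(\lambda-\Delta)\ge\kappa\Delta^2=4\eta$. Together with (14), this yields

$$Z^+_s+Z^-_s\ge2\big(W^\lambda_t(k)-W^\lambda_s(k_s)\big)+4\eta(t-s)-2\eta(t-s)\ge-4B.$$

Run $s$ backward from $t$, where $Z^\pm_t=0$. As long as both $Z^\pm_s$ are below $D/2$, both exceed $-D/2-4B$. Both differences in (16) are then positive, so neither $j^+_s$ nor $j^-_s$ equals $k_s$. Two backward paths cannot change order without meeting. One of two alternatives therefore occurs.

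- (a) At some $s<t$ one of the $Z^\pm_s$ first reaches $D/2$. For that sign, the difference in (16) is at least $3D/2-2B\ge4D/3$, and the pair has the same order as $(j,k)$.
- (b) Time $0$ is reached with both differences positive and with the order unchanged.

*Iteration.* Suppose that (13) fails and that $U_{t_0}(k_0-1)>U_{t_0}(k_0)$. Start at time $t_0$ with $(j,k)=(k_0-1,k_0)$. For $j<k$ the difference

$$W^\mu_t(j)-W^\mu_t(k)=U_t(j)-U_t(k)-\mu\big(\pi(k)-\pi(j)\big)$$

decreases in $\mu$. At the start it is at least $12B$ for all $\mu\le A$. At time $0$ it is nonpositive for $\mu\ge0$, so (b) is impossible when $\lambda\ge\Delta$.

Apply the stage successively with $\lambda=A-\Delta,\ A-3\Delta,\ \dots,\ \Delta$. After $l$ stages we have a pair whose difference is at least $12B(4/3)^l$ for all $\mu\le A-2l\Delta$. Taking $l=N$ and $\mu=0$ contradicts (ii).

If instead $U_{t_0}(k_0-1)<U_{t_0}(k_0)$, start with $(j,k)=(k_0,k_0-1)$. The difference now increases in $\mu$, and the same argument applies with $\lambda=-A+\Delta,\dots,-\Delta$. ∎

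We now prove the theorem.

*Step 1: parameters.* Replacing $K$ by $\max\{K,\ln M\}$ only strengthens (7) and (8). So we assume $K\ge\ln M$. After this replacement, $K^a/M$ still tends to zero uniformly as $C_0\to\infty$. Put $\Theta=\lfloor e^K\rfloor$, $L=\lceil M^\gamma\rceil$ and

$$\Lambda=\begin{cases}K+g(4M)/\sqrt L&\text{if } b^i_t\equiv1,\\ K^{3/2}+g(4M)\sqrt K&\text{otherwise.}\end{cases}$$

By A3, $g(4M)\le CM^{1-\gamma}$ if $\gamma<1$, and $g(4M)\le C\ln M\le CK$ if $\gamma\ge1$. Substituting these bounds and using (5), we obtain

$$\Lambda K^2\le\omega M^{1-\gamma/2}, \tag{17}$$

where $\omega$ can be made arbitrarily small by increasing $C_0$. The constants $C$ in this proof do not depend on $C_0$.

*Step 2: the good event.* Extend all agent variables periodically to the integers, and fix an agent $i$. Take $\chi$ and $\phi$ from Proposition 1 with $\bar\ell=n$. Define

$$\beta^k_0=0,\qquad\beta^k_{t+1}=(1-1/L)\beta^k_t+b^k_t-1.$$

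Let $\mathcal E_i$ be the event that, for all $t\le\Theta$ and $i-\Theta-1\le k\le i$,

$$|\chi^k_t|\le CK\sqrt L,\quad|\phi^k_t|\le\frac{CK}{\sqrt L},\quad|\beta^k_t|\le C\sqrt{KL},\quad|w^k_t|+|\xi_t|\le CK.$$

Use (12), Hoeffding's inequality for $\beta$, the exponential tails of $w$ and $\xi$, and a union bound. For a suitable $C$ they give $\Pr(\mathcal E_i^c)\le e^{-20K}$. On $\mathcal E_i$ we have $0.7M\le m_t\le1.3M$ for $t\le\tau$.

We claim that on $\mathcal E_i$,

$$|x^k_t-m_t|\le\delta M\quad\text{on}\quad\mathcal C=\{(t,k):\ 0\le t\le\tau,\ \ i-\Theta+t\le k\le i\}. \tag{18}$$

This holds at $t=0$. Let $(t_0,k_0)\in\mathcal C$ with $t_0\ge1$, and assume (18) at all earlier times.

*Step 3: cumulative flows.* At the earlier points of $\mathcal C$, the measurement lies in $[M/2,2M]$ and $J^k_t\le g(2M)\le M/4$. Neither the truncation in (3) nor the positive part in (1) is active there. By (4), we also have $H^{k-1}_t\le\bar d^{\,2}g(4M)$ for $(t,k)\in\mathcal C$ with $t\le t_0$.

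Put $U_t(k)=\sum_{s<t}(J^k_s-\phi^k_s)$. Since $\mu^j_n(k)=p^k/P$, identity (11) and A1 give

$$z^k_s-p^k=p^k\xi_s+\chi^k_{s+1}-\chi^k_s-\phi^{k-1}_s+\phi^k_s. \tag{19}$$

Sum the balance of work for agent $k$ and its incoming link. For $(t,k)\in\mathcal C$ with $t\le t_0$ this gives

$$U_t(k-1)-U_t(k)=p^k(x^k_t-m_t)-\chi^k_t+H^{k-1}_t-H^{k-1}_0.$$

Hence, with $B=C\Lambda\sqrt L\ge1$,

$$\big|U_t(k-1)-U_t(k)-p^k(x^k_t-m_t)\big|\le B. \tag{20}$$

*Step 4: condition (i).* Choose $\pi$ with $\pi(k)-\pi(k-1)=p^k$. For $|\lambda|\le\delta M$ put

$$G_t(\lambda)=\alpha g(m_t+\lambda),\qquad\hat W^\lambda_t(k)=W^\lambda_t(k)-\beta^k_tG_t(\lambda).$$

Then $G_t''\le-\kappa$ with $\kappa=cM^{-1-\gamma}$. After enlarging the constant in $B$, we also have $|\hat W^\lambda-W^\lambda|\le B$. Note that $\beta\equiv0$ when $b^i_t\equiv1$.

If $t\ge0$ and $(t+1,k)\in\mathcal D$, then $(t,k)\in\mathcal C$ and $t<t_0$. The mean value theorem gives

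$$J^k_t=b^k_tG_t(\lambda)+\vartheta\,p^k(x^k_t+w^k_t-m_t-\lambda),\qquad0\le\vartheta\le\min\{1,C/L\}.$$

By the recursion for $\beta$,

$$\begin{aligned}\hat W^\lambda_{t+1}(k)-\hat W^\lambda_t(k)={}&\vartheta\,p^k(x^k_t+w^k_t-m_t-\lambda)-\phi^k_t\\&+\beta^k_tG_t(\lambda)/L-\beta^k_{t+1}\big(G_{t+1}(\lambda)-G_t(\lambda)\big).\end{aligned}$$

By (20), $p^k(x^k_t-m_t-\lambda)$ is within $3B$ of $\hat W^\lambda_t(k-1)-\hat W^\lambda_t(k)$. Also $|G_{t+1}(\lambda)-G_t(\lambda)|\le CK/L$. Therefore

$$\big|\hat W^\lambda_{t+1}(k)-(1-\vartheta)\hat W^\lambda_t(k)-\vartheta\hat W^\lambda_t(k-1)\big|\le\eta:=C\Lambda/\sqrt L.$$

*Step 5: closing the induction.* Take $N=\lceil11K\rceil$. By (17),

$$\eta\le C\omega M^{1-\gamma}/K^2,\qquad A\le C\sqrt\omega\,M,\qquad B\le C\omega M.$$

For large $C_0$ we thus have $A+13B\le\delta M$. In particular, Step 4 covers all $|\lambda|\le A$.

For $t<t_0$, the induction hypothesis and (20) give

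$$|U_t(j)-U_t(k)|\le(\Theta+1)\bar pM<e^{3K}\le(4/3)^N.$$

So (ii) holds. Proposition 2 and (20) now yield $|x^{k_0}_{t_0}-m_{t_0}|\le A+13B\le\delta M$. This proves (18), and hence (7).

*Step 6: proof of (8).* On $\mathcal E_i$ and for $t\le\tau$, the queue $q^i_t$ is at most its value in $F(m_t+\delta M)$. The same is true of each $h^{i,r}_t$, by (4):

- If $t<\bar d$, then $h^{i,r}_t\le(\bar d-r)g(4M)$. Also $m_t+\delta M\ge M$, because $\xi_s\ge-1$.
- If $t\ge\bar d$, then $h^{i,r}_t\le(\bar d-r)g(2M)$, and $4(m_t+\delta M)\ge2M$.

It remains to treat $\mathcal E_i^c$. Work moves at most one link per step. Hence $\max_{t\le\Theta}(q^i_t+H^i_t)$ is bounded by the initial contents and the arrivals of at most $\Theta+2$ agents and links. This bound has $L^2$-norm at most $Ce^{2K}$. By the Cauchy–Schwarz inequality, agent $i$ and link $i$ contribute at most $Ce^{2K}e^{-10K}\le e^{-K}$ to the left side of (8). Summing over $i$ completes the proof. ∎

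## Appendix B. Proofs of Theorem 2 and Corollaries 1 and 2

The lower bounds are in Lemma 3. For the upper bounds we may assume $\delta\le1/100$. Let $R\ge1/\varepsilon$ be an integer that exceeds a sufficiently large constant.

*Step 1: a polynomial bound.* Put $e_t(M)=n^{-1}\mathrm E\|[S_t-F(M)]^+\|$. We claim that

$$e_{t+h}(0.9M)\le e_t(M)+1/M \tag{21}$$

for $M\ge R^2$ and every integer $h\in[0.15M/\varepsilon,\ 0.2M/\varepsilon]$.

Start a second copy $S'$ from $F(M)$ at time $t$, with the same inputs. By Lemma 2, it suffices to show that

$$n^{-1}\mathrm E\|[S'_{t+h}-F(0.9M)]^+\|\le1/M.$$

Note that $\varepsilon M\ge\sqrt M$. By Bernstein's inequality, the partial sums of $\xi_s+\varepsilon$ stay within $M/100$ of zero during these $h$ steps, except with probability at most $2M^2e^{-c\sqrt M}$. When they do, the averaged model stays within $M/4$ of $M$ and ends below $0.86M$. By (8) with $K=2\ln M$, this event contributes at most $M^{-2}$. The variable $\|S'_{t+h}\|/n$ has $L^2$-norm at most $CM^2$, so the exceptional event also contributes at most $M^{-2}$. This proves (21).

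Apply (21) along the levels $R^2(10/9)^j$ for $j=k,k-1,\dots,1$, where $k$ is so large that $S_0\le F(R^2(10/9)^k)$. We obtain

$$e_t(R^2)\le9/R^2 \tag{22}$$

for every $t$ that is a sum of admissible values of $h$. For each $k$ these sums fill an interval of integers. Consecutive intervals overlap for large $k$, because $0.15\cdot10/9<0.2$. Hence (22) holds for all large $t$.

*Step 2: a scalar envelope.* Put $\Theta=R^5$, $K=7\ln R$ and $M_*=C_0K^a$. Then $M_*\le R^2$. Consider a block $t_0\le t<t_0+\Theta$ such that (22) holds at $t_0$.

Define a walk $m_t$ and a level $M_t$ as follows. Set $m_{t_0}=M_{t_0}=R^2$. At each step let $m'=m_t+\xi_t$.

- If $|m'-M_t|\le M_t/4$, set $m_{t+1}=m'$ and $M_{t+1}=M_t$.
- Otherwise *restart*: set $m_{t+1}=M_{t+1}=\max\{M_*,\ m'+\delta M_t\}$.

At $t_0$ and at each restart, launch a copy of the network from the flat state of the new level. By Lemma 2, the excess of $S_t$ over this copy does not increase. Restart times are stopping times, and the inputs are independent and identically distributed in time. So (8) bounds the expected maximal excess of the copy over $F(m_t+\delta M_t)$ by $ne^{-K}$, up to and including the step that triggers the next restart. The flat state of the next level dominates $F(m'+\delta M_t)$.

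At most $\Theta$ copies are launched. Throughout the block we therefore have

$$\mathrm E\big\|[S_t-F(m_t+\delta M_t)]^+\big\|\le n\big(9R^{-2}+\Theta e^{-K}\big)=10n/R^2.$$

In the state $F(M)$, the mean load and the implementation time are at most $M+\bar d^{\,2}g(4M)\le(1+\delta)M+C$. Since $M_t\le4m_t/3$, it follows that

$$\mathrm EX_t\le(1+3\delta)\mathrm Em_t+C,\qquad\mathrm ET_t\le(1+3\delta)\mathrm Em_t+C+\frac{10n}{R^2}. \tag{23}$$

*Step 3: the mean of the envelope.* Consider

$$V_t=\big([m_t-M_*]^+\big)^2+41\delta\,(m_t-M_t)^2.$$

A restart does not increase this function beyond its value at $(m',M_t)$. To see this, put $D=|m'-M_t|>M_t/4$. The first term grows by at most

$$2\delta M_t|m'|+\delta^2M_t^2\le(40\delta+16\delta^2)D^2\le41\delta D^2,$$

while the second term drops from $41\delta D^2$ to zero.

We have $([v+\xi]^+)^2\le([v]^++\xi)^2$ and $|m_t-M_t|\le m_t/3$. Consequently,

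$$\mathrm E(V_{t+1}-V_t)\le(1+41\delta)\nu+2\varepsilon M_*-2\varepsilon(1-14\delta)\mathrm Em_t.$$

Sum over the block, and use $V_{t_0}\le R^4\le\varepsilon\Theta$ together with Lemma 3. This gives

$$\frac1\Theta\sum_{t=t_0}^{t_0+\Theta-1}\mathrm Em_t\le\frac{1+41\delta}{1-14\delta}X^*+C\ln^aR.$$

Insert this in (23) and average over consecutive blocks. The choices $R=\lceil C/\varepsilon\rceil$ and $R=\lceil Cn/\varepsilon\rceil$ give (9) and (10), respectively, with $70\delta$ in place of $\delta$. Since $\delta$ is arbitrary, this proves both bounds.

If $S_0=0$, then $S_1\ge S_0$. Lemma 2 and the identical distribution of the inputs show that $S_t$ is stochastically nondecreasing in $t$. Hence $\mathrm EX_t\le\bar X$ and $\mathrm ET_t\le\bar T$ for all $t$. ∎

*Proof of Corollary 1.* By Lemma 3, $X^*\ge c/(n\varepsilon)-1/2$. Eventually $n\le1/\varepsilon$. The logarithmic terms in (9) and (10) are therefore $o(X^*)$, and $\delta$ is arbitrary. ∎

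*Proof of Corollary 2.* Write $\mathrm Ez^k_t-(1-\varepsilon)p^k=\psi^k-\psi^{k-1}$, where $\psi$ is periodic and $|\psi^k|\le\bar\psi$. The individual arrival rates were used only in (19). That identity remains true with $\phi^k_s+\psi^k$ in place of $\phi^k_s$, and this change adds $\bar\psi$ to $\eta$. With the enlarged exponent, $\bar\psi\le\omega M^{1-\gamma}/K^2$ for large $C_0$. Step 5 of Appendix A and everything after it are then unchanged. ∎

## Appendix C. Proof of Theorem 3

On the reference ring put $\bar\iota_t=n^{-1}\sum_i\iota^i_t$. By (1),

$$\mathrm E\bar\iota_t=\varepsilon+\mathrm EX_{t+1}-\mathrm EX_t. \tag{24}$$

*The lower bound.* Lemma 3 gives $\bar X\ge1/(8n\varepsilon)-1/2$. This suffices if $n<\varepsilon^{-1/2}$. Otherwise we show that also $\bar X\ge c\ln(1/\varepsilon)$.

Let $h=4^k$ be the largest power of four that does not exceed $\varepsilon^{-1/2}$. Fix a time $t$ and put

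$$v^i=q^i_{t+h}-\sum_{s=t}^{t+h-1}\iota^i_s,\qquad v(I)=\sum_{i\in I}v^i.$$

For an arc $I=\{j+1,\dots,l\}$,

$$v(I)=\sum_{i\in I}q^i_t+\sum_{s=t}^{t+h-1}\Big(J^j_s-J^l_s+\sum_{i\in I}(z^i_s-1)\Big). \tag{25}$$

Start from an arc $I_0$ of $h$ agents. Halve it $k$ times, each time keeping the half with the smaller value of $v$, and the first half in case of a tie. We claim that each halving lowers the expected average of $v$ over the current arc by at least a constant.

Let $I$ be a dyadic subarc of $I_0$, with halves $I'$ and $I''$ of length $r\ge\sqrt h$. In each half consider the box formed by its middle $r/2$ agents and the last $r/4$ steps before time $t+h$. By Definition 1, the arrivals in these two boxes do not affect, before time $t+h$, any link that is not interior to $I'$ or to $I''$.

Pair the corresponding cells of the two boxes. Condition on the seed, on all arrivals outside the boxes, and on the sum of the arrivals in each pair. By (25), this conditioning determines $v$ on every dyadic subarc of length at least $2r$. It therefore determines whether the halving procedure reaches $I$.

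Under the same conditioning, $v(I')-v(I'')$ is a constant plus $2(1-\varepsilon)$ times a sum of $D_I$ independent random signs. Here $D_I$ is the number of pairs with unequal arrivals. By symmetry and Khintchine's inequality, the conditional mean of $|v(I')-v(I'')|$ is at least $c\sqrt{D_I}$.

The variable $D_I$ is binomial with parameters $r^2/8$ and $1/2$. Thus $D_I\ge r^2/32$ for all dyadic subarcs of length $2r$, except with probability at most $he^{-ch}\le1/2$. Halving $I$ lowers the average by $|v(I')-v(I'')|/(2r)$, so the claim follows.

The initial average of $v$ is at most the average of $q_{t+h}$ over $I_0$. The final average is at least $-\sum_{i\in I_0}\sum_{s=t}^{t+h-1}\iota^i_s$. Average over all rotations of $I_0$ and use (24). We get

$$\mathrm EX_{t+h}\ge ck-h\big(h\varepsilon+\mathrm EX_{t+h}-\mathrm EX_t\big).$$

Since $h^2\varepsilon\le1$, this implies

$$(h+1)\,\mathrm EX_{t+h}\ge ck-1+h\,\mathrm EX_t.$$

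Iterating gives $\liminf_t\mathrm EX_t\ge ck-1$. For small $\varepsilon$ this is at least a constant times $\ln(1/\varepsilon)$.

*The upper bound.* Apply Proposition 1 with $L=1$, $\bar\ell=\min\{n,\lceil1/\varepsilon\rceil\}$ and $K=\ln(3/\varepsilon)$. Let $\phi^i_t$ be the planned transfer over link $i$. The planned outflow of agent $i$ is

$$o_t=[\phi^i_t]^++[-\phi^{i-1}_t]^+.$$

If this exceeds $q^i_t$, the agent scales its outgoing transfers down proportionally. By the last claim of Proposition 1 and induction on $t$, the queue and the decisions of agent $i$ at time $t$ depend only on the arrivals $z^j_s$ with $\operatorname{dist}(i,j)\le t-s$. The protocol is therefore decentralized.

No agent receives more than planned. Put $\bar\zeta_t=\sum_j\mu^j_{\bar\ell}(i)\zeta^j_t$, which has variance at most $1/\bar\ell$. By (11),

$$q^i_{t+1}\le\big[\max\{q^i_t,o_t\}+\chi^i_{t+1}-\chi^i_t+\bar\zeta_t-\varepsilon\big]^+.$$

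Iterate from $q^i_0=0$ and write $Y_s=o_s+|\chi^i_s|$. Then

$$q^i_t\le|\chi^i_t|+\max_{s\le t}\sum_{r=s}^{t-1}\Big(\bar\zeta_r-\frac\varepsilon2\Big)+\max_{s\le t}\Big(Y_s-\frac{\varepsilon(t-s)}2\Big).$$

By (12), the first term has mean at most $CK$. By Kingman's bound, as in Lemma 3, the second has mean at most $1/(\bar\ell\varepsilon)+1$. For a suitable constant $C'$, (12) bounds the mean of the third by

$$C'K+\sum_{s\le t}\mathrm E\Big[Y_s-C'K-\frac{\varepsilon(t-s)}2\Big]^+\le C'K+Ce^{-K}\sum_{r\ge0}e^{-c\varepsilon r}\le CK.$$

Hence $\mathrm Eq^i_t\le C\big(1/(n\varepsilon)+\ln(1/\varepsilon)\big)$ for all $i$ and $t$. ∎

## Appendix D. Proof of Theorem 4

*a)* Here $q_{t+1}\ge Qq_t+\zeta_t-\varepsilon\mathbf 1$, where $Q$ is the transition matrix of a homogeneous nearest-neighbor random walk on the ring. Iterating gives

$$q^i_{t+h}\ge[Y]^+-\varepsilon h,\qquad Y=\sum_{s<h}\sum_jQ^s(i,j)\,\zeta^j_{t+h-1-s}.$$

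By Chebyshev's inequality, the row $Q^s(i,\cdot)$ gives mass at least $3/4$ to a set of at most $4\sqrt s+1$ agents. Hence $\sum_jQ^s(i,j)^2\ge c/\sqrt{s+1}$.

The variable $Y$ is a weighted sum of independent random signs, so Khintchine's inequality gives $\mathrm E[Y]^+\ge ch^{1/4}$. Choosing $h=\lfloor c'\varepsilon^{-4/3}\rfloor$ with a small constant $c'$ proves the claim.

*b)* Write $y=2+q^i_t\ge2$. Whatever the load of the predecessor,

$$u^i_t\le\alpha\big(g_\gamma(\infty)-g_\gamma(q^i_t)\big)\le\frac1{2(1+q^i_t)}\le\frac1y.$$

Let $f(v)=(2+v)^{-4}$. On $[-1,\infty)$ this function is decreasing and 4-Lipschitz.

Put $v=q^i_t+u^i_t+z^i_t-1\ge-1$. According to the value of the arrival, $v\le q^i_t+1/y-1$ or $v\le q^i_t+1/y+1$, each with probability $1/2$. We use $(1+\theta)^{-4}\ge e^{-4\theta}$ for $\theta>-1$, and $\ln\cosh\theta\ge5\theta^2/16$ for $0\le\theta\le2$. They give

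$$\mathrm E\big(f(v)\mid S_t\big)\ge y^{-4}e^{-4/y^2}\cosh(4/y)\ge y^{-4}+y^{-6}.$$

Since $f(q^i_{t+1})\ge f(v)-4\iota^i_t$, it follows that

$$\mathrm E(2+q^i_t)^{-6}\le\mathrm Ef(q^i_{t+1})-\mathrm Ef(q^i_t)+4\,\mathrm E\iota^i_t.$$

Average over $i$ and over $t<\Theta$. By (24) and Jensen's inequality,

$$\Big(2+\frac1\Theta\sum_{t<\Theta}\mathrm EX_t\Big)^{-6}\le4\varepsilon+\frac{1+4\,\mathrm EX_\Theta}{\Theta}.$$

If $\bar X=\infty$, there is nothing to prove. Otherwise $\mathrm EX_\Theta$ is bounded along a subsequence, and passing to the limit gives $(2+\bar X)^{-6}\le4\varepsilon$. ∎
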